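\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sem}[1]{\mathtt{sem}\mbox{-}#1}
\newcommand{\adw}{\mathit{adw}}
\newcommand{\subw}{\mathit{subw}}
\newcommand{\fhw}{\mathit{fhw}}
\newcommand{\ghw}{\mathit{ghw}}
\newcommand{\Core}{\mathit{Core}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{Bounded Semantic Submodular Width: Cores in Quasi-Polynomial Time,
and in Polynomial Time under Logarithmic Multi-Intersections}
\author{Claude}
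\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of answering a Conjunctive Query (CQ), or of solving a Constraint
Satisfaction Problem (CSP), is governed by the width of its best equivalent
formulation. Gottlob, Lanzinger and Pichler showed that this \emph{semantic
width} is attained by the core, for all the usual notions up to submodular
width. Finding the core is NP-hard in general, so their theorem does not by
itself yield an efficient algorithm.

In this work, we compute the core of a query $q$ under the promise that its
semantic submodular width is bounded by a constant. If, for a fixed $c$, any
$c$ hyperedges of the core share at most $d$ variables, the running time is
$|q|^{O(\log(2+d/\log|q|))}$. This is $|q|^{O(\log|q|)}$ for all queries that
satisfy the promise, and polynomial if $d=O(\log|q|)$. The time is also
polynomial, for any arity, if each relation name occurs a bounded number of
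times. Evaluation then takes polynomial additional time. Assuming
$\mathrm{FPT}\neq\mathrm{W}[1]$, a recursively enumerable class of
constant-free Boolean CQs under either restriction is therefore tractable if
and only if its semantic submodular width is bounded. We do not obtain
polynomial time without such a restriction.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Conjunctive query evaluation is NP-complete, and decompositions are the main
tool for isolating its easy cases. Bounded fractional hypertree width
guarantees polynomial time~\cite{GM14}. The more general condition of bounded
submodular width guarantees fixed-parameter tractability~\cite{Marx13}. Both
conditions refer to the hypergraph of the query as it is written.

A query can also be replaced by an equivalent one. The \emph{semantic width}
of a query is the least width of any equivalent query. Extending a result of
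Barcel\'o et al.~\cite{BPR17}, Gottlob, Lanzinger and Pichler~\cite{GLP18}
proved that the semantic generalized hypertree, fractional hypertree, adaptive
and submodular widths are all attained by the core. They note that finding the
core remains an obstacle, and ask whether the structural restrictions
of~\cite{FGP18} can remove it. Chen et al.~\cite{CGLP20} later characterized
fixed-parameter tractability by bounded semantic submodular width, under the
Exponential Time Hypothesis. In that setting the core may be found by brute
force.

Less is known about polynomial time. Consistency algorithms evaluate queries
whose cores have bounded treewidth~\cite{DKV02} or bounded generalized
hypertree width~\cite{CD05}, and such an algorithm can be used to find the
core (see, e.g.,~\cite{CM15}). For bounded arity, Grohe~\cite{Grohe07} showed
that no further classes are tractable unless $\mathrm{FPT}=\mathrm{W}[1]$.
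The work closest to ours is by Lanzinger~\cite{Lan26}, who extends this
classification to bounded incidence degeneracy. He does so by showing that
bounded adaptive width then implies bounded fractional hypertree width. He
also evaluates queries in time $N^{(\log N)^{1+o(1)}}$, for input size $N$,
when their own hypergraphs have bounded submodular width.

Our goal is to make the theorem of~\cite{GLP18} effective on classes where the
widths do not collapse. The running time depends on the following property.
Logarithms are binary unless written $\ln$.

\begin{definition}
\label{def:limited}
Let $c,d\geq1$ be integers. In a \emph{$(c,d)$-hypergraph}, any $c$ distinct
edges share at most $d$ vertices. A CQ $q$ is \emph{$(c,d)$-limited} if
\begin{enumerate}
\item[(a)] the hypergraph of its core is a $(c,d)$-hypergraph, or
\item[(b)] no relation name occurs in more than $1+\log d$ atoms of $q$.
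\end{enumerate}
\end{definition}

For fixed $k$ and $c$, we compute the core of a $(c,d)$-limited query of
semantic submodular width at most $k$ in time
\[
  |q|^{O(\log(2+d/\log|q|))},
\]
and then evaluate the query in polynomial time (Theorem~\ref{thm:main}). Every
query is $(1,|q|)$-limited, so the bound is always quasi-polynomial. It is
polynomial for $d=O(\log|q|)$. This covers the logarithmically bounded
multi-intersection property of~\cite{FGP18}, and with it logarithmic arity and
bounded incidence degeneracy. It also covers queries of any arity with a
bounded number of self-joins per relation. These classes include ones of
unbounded submodular width whose cores have unbounded fractional hypertree
width.

Several ingredients come from earlier work. Lemma~\ref{lem:sep} is a variant
of Lanzinger's minimax bound~\cite{Lan26} for the fractional balanced
separators of Korchemna et al.~\cite{KLSSX24}. Cutting such a separator at a
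random threshold and treating its vertices scale by scale is due to
Marx~\cite{Marx13}. Dynamic programming over supersets of separators, with
ties broken lexicographically, follows Abrishami et al.~\cite{ACPRS21}. The
reweighting in Lemma~\ref{lem:containers} is in the spirit of Littlestone's
Winnow algorithm~\cite{Lit88}. The main new steps are to list separators of a
core that we do not know, and to assemble the core from them.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:rulers} describes a
hypergraph of bounded adaptive width by polynomially many fractional
separators. Section~\ref{sec:cuts} shows how to list their cuts, and
Section~\ref{sec:cores} derives the main theorem.

\section{Preliminaries}
\label{sec:prelim}

A \emph{conjunctive query} $q$ consists of a tuple of head variables and a
finite set of atoms over variables and constants. Its encoding length is
$|q|\geq2$. We write $F$ for the set of its head variables and constants, and
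$X$ for the set of its other variables. A \emph{homomorphism} between queries
fixes $F$ and maps atoms to atoms. Two queries are equivalent iff there are
homomorphisms in both directions. The \emph{core} $\Core(q)$ is the equivalent
query with the fewest atoms. It is unique up to isomorphism and is the image
of an endomorphism of $q$~\cite{CM77}.

Hypergraphs are finite and have neither empty edges nor isolated vertices. The
edges of the hypergraph of $q$ are the nonempty sets $\mathit{var}(a)$ of
variables of its atoms $a$. Two vertices are \emph{adjacent} if some edge
contains both. Walks, connected sets and the \emph{components} of $H-S$ refer
to this adjacency. The set $N[Z]$ consists of $Z$ and all vertices adjacent to
it.

A \emph{tree decomposition} of $H$ assigns bags of vertices to the nodes of a
tree, such that every edge lies in a bag and the bags containing any one vertex
form a subtree. For a set function $b$, the \emph{$b$-width} of $H$ is the
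minimum, over all tree decompositions, of the largest value of $b$ on a bag.
The \emph{submodular width} $\subw(H)$ is the supremum of the $b$-width over
all monotone submodular $b$ with $b(\emptyset)=0$ and $b(e)\leq1$ for every
edge $e$. The \emph{adaptive width} $\adw(H)$ is the same supremum over modular
$b$, which are called \emph{fractional independent sets}. We have
$\adw\leq\subw\leq\fhw\leq\ghw$, and $\subw$ is bounded by a function of
$\adw$~\cite{Marx13}. For a width $w$, let $\sem{w}(q)$ be the infimum of
$w(q')$ over all $q'$ equivalent to $q$.

\begin{proposition}[\cite{GLP18}]
\label{prop:glp}
For $w\in\{\ghw,\fhw,\adw,\subw\}$ and every CQ $q$, we have
$\sem{w}(q)=w(\Core(q))$.
\end{proposition}

A \emph{CSP instance} on $H$ lists, for each edge $e$, a set $R_e$ of
assignments to $e$, called tuples. A \emph{solution} is an assignment to $V(H)$
whose restriction to each $e$ lies in $R_e$. Several constraints on the same
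edge are replaced by their intersection.

Throughout, $k,c\geq1$ are fixed integers and $K:=800k$. Hidden constants and
degrees of polynomials may depend on $k$ and $c$.

\section{Rulers and Exhaustive Families}
\label{sec:rulers}

Our algorithms solve the components of $H-S$ for sets $S$ from a given family.
The next definition says when a family is rich enough. It describes a winning
strategy in a cops-and-robber game. The strategy need not be monotone, as $Z'$
need not lie inside $Z$.

\begin{definition}
Let $\cS$ be a family of subsets of $V(H)$. A \emph{piece} is a pair $(S,Z)$
with $S\in\cS$ and $Z$ a component of $H-S$. No piece has rank at most $0$. A
piece $(S,Z)$ has \emph{rank at most $i\geq1$} if there is an $S'\in\cS$ such
that every piece $(S',Z')$ with $Z'\cap N[Z]\neq\emptyset$ has rank at most
$i-1$. The family is \emph{exhaustive} if $\emptyset\in\cS$ and every piece
$(\emptyset,Z)$ has rank at most $|V(H)|+1$.
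\end{definition}

Let $H$ have $m$ edges. A \emph{weighting} $x$ gives each edge $e$ a
non-negative multiple $x_e$ of $2^{-\lceil\log m\rceil}$. We write
$\|x\|=\sum_e x_e$ and $x(v)=\sum_{e\ni v}x_e$. The \emph{length} of a walk is
the sum of $x(v)$ over its vertices, both ends included. Let $\dist_x(U,v)$ be
the least length of a walk from $U$ to $v$, and let
$B_x(U,\rho)=\{v\mid\dist_x(U,v)<\rho\}$.

\begin{definition}
A \emph{ruler} is a pair $(x,U)$, where $x$ is a weighting with $\|x\|\leq K$
and $U\subseteq V(H)$. Its \emph{cut} at $\theta\in[0,1)$ is
\[
  S_\theta=\{v\mid\dist_x(U,v)-x(v)\leq\theta<\dist_x(U,v)\}.
\]
\end{definition}

Suppose $v\notin S_\theta$. If $v$ lies in $U$, or is adjacent to a vertex at
distance at most $\theta$, then $v$ itself has distance at most $\theta$.
Hence:
\begin{equation}
\label{eq:cut}
\text{if $S\supseteq S_\theta$, every component of $H-S$ that meets $U$ lies in
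$B_x(U,1)$.}
\end{equation}

For weights $\pi$ on the vertices and edges of $H$, let $\pi[Y]$ be the total
weight of the vertices in $Y$ and of the edges meeting $Y$.

\begin{lemma}
\label{lem:sep}
Given $H$ and non-negative rational weights $\pi$ of total at most $1$, one can
in polynomial time either correctly report $\adw(H)>k$, or find a weighting $y$
with $\|y\|\leq K/4$ and $\pi[B_y(\{z\},6)]\leq1/8$ for all $z\in V(H)$.
\end{lemma}

\begin{proof}
Call $S$ \emph{balanced} if $\pi[Z]\leq1/16$ for all components $Z$ of $H-S$.
Every tree decomposition has at most $16$ bags whose union is balanced. To see
this, root the tree and place the weight of each vertex and edge on a bag
containing it. Repeatedly select a lowest node whose remaining subtree carries
more than $1/16$, and remove that subtree. Each component of the tree without
the selected nodes carries at most $1/16$, and the bags meeting a component of
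$H-S$ all lie in one of them.

Suppose $\adw(H)\leq k$. Then every fractional independent set $\mu$ admits a
balanced $S$ with $\mu(S)\leq16k$. By the minimax theorem, there is a random
balanced $S$ with $\mathbb{E}\,\mu(S)\leq16k$ for all $\mu$. By LP duality,
there are real edge weights $y^0\geq0$ with $\|y^0\|\leq16k$ and
$y^0(v)\geq\Pr[v\in S]$ for all $v$. A walk of length $\rho$ avoids $S$ with
probability at least $1-\rho$. Thus, for every $z$,
\begin{equation}
\label{eq:lp}
  \sum_f\pi(f)\max\{0,\,1-\dist_{y^0}(\{z\},f)\}\leq1/16,
\end{equation}
where $f$ ranges over vertices and edges, and the distance to an edge is that
to its nearest vertex.

Finding $y^0$ with $\|y^0\|\leq16k$ and \eqref{eq:lp} is a linear program of
polynomial size. Indeed, distances can be replaced by variables $D_{zv}$ with
$D_{zz}\leq y^0(z)$ and $D_{zv}\leq D_{zu}+y^0(v)$ for adjacent $u,v$. If the
program is infeasible, we report $\adw(H)>k$. Otherwise, round $12y^0$ up to a
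weighting $y$. Then $\|y\|\leq192k+1\leq K/4$. Every $f$ counted in
$\pi[B_y(\{z\},6)]$ has $y^0$-distance less than $1/2$ from $z$, so
\eqref{eq:lp} gives the claim.
\end{proof}

We write $\cS^{\cup}$ for the family of all unions of at most $K$ members of
$\cS$, including the empty union.

\begin{lemma}
\label{lem:rulers}
Given $H$, one can in polynomial time either correctly report $\adw(H)>k$, or
compute a list of rulers with the following property. If a family $\cS$ of
subsets of $V(H)$ contains a superset of some cut of each listed ruler, then
$\cS^{\cup}$ is exhaustive.
\end{lemma}

\begin{proof}
We build a tree whose nodes are rulers, starting from the root $(0,V(H))$. The
\emph{extent} of a node $(x,U)$ is $W=B_x(U,2)$. If $W$ is empty, the node is a
leaf. Otherwise we apply Lemma~\ref{lem:sep} with weight $x_e/(2K)$ on each
edge $e$ and weight $1/(2|W|)$ on each vertex of $W$. We stop if it reports
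$\adw(H)>k$, and otherwise obtain $y$.

\smallskip\noindent\textbf{Centres.}
Call $v$ \emph{light} if $y(v)<1$. Let $B^\circ(z,\rho)$ be the set of vertices
reached from $z$ by a walk of light vertices of $y$-length less than $\rho$. In
each component of the light vertices, choose a maximal set of \emph{centres}
such that no centre lies in $B^\circ(z,4)$ for another centre $z$. The sets
$B^\circ(z,4)$ cover all light vertices.

Each such component has at most $K/2$ centres. Suppose it has at least two.
From each centre take an induced light path to another centre, and consider its
shortest prefix of length at least $1$. This prefix has length less than $2$.
An edge contains at most two vertices of an induced path, so the edges meeting
the prefix have $y$-weight at least $1/2$. No edge meets two prefixes, as this
would join two centres by a light walk of length less than $4$. So there are at
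most $2\|y\|\leq K/2$ centres.

Number the centres within each component, and let $U_j$ be the union of the
sets $B^\circ(z,4)$ over all centres with number $j$. For the node $(x,U)$ we
list the rulers $(x,U)$, $(y,V(H))$ and $(y,U_j)$ for $j\leq K/2$. These are at
most $K$ rulers. For a node with empty extent we list only $(x,U)$.

\smallskip\noindent\textbf{Children.}
Each centre $z$ gives a child $(x',U')$, where
\[
  U'=N\bigl[B_x(U,1)\cap B^\circ(z,5)\bigr],\qquad
  x'_e=\begin{cases}2y_e+2x_e&\text{if $e$ meets $B^\circ(z,6)$,}\\
                    2y_e&\text{otherwise.}\end{cases}
\]
By the choice of $\pi$, the edges meeting $B^\circ(z,6)$ have $x$-weight at
most $K/4$. Hence $\|x'\|\leq K$.

The extent $W'$ of the child lies in $W\cap B^\circ(z,6)$. Indeed, a walk from
$U'$ of $x'$-length less than $2$ has $y$-length less than $1$. It is therefore
light and stays in $B^\circ(z,6)$. There $x'(v)\geq2x(v)$, so its $x$-length is
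less than $1$, and it ends in $B_x(U,2)$.

Consequently $|W'|\leq|W|/4$, and the extents of the children have total size
at most $K|W|$. With $n=|V(H)|$, the tree has depth at most
$\lfloor\log_4n\rfloor+1\leq n$. At depth $i$ it has at most $K^in$ nodes with
nonempty extent, and each has at most $n$ children. So the tree has polynomial
size.

\smallskip\noindent\textbf{Ranks.}
We claim that if a node $(x,U)$ has height $h$, then every piece $(S,Z)$ of
$\cS^{\cup}$ with $N[Z]\subseteq U$ has rank at most $h+1$. Let
$S'\in\cS^{\cup}$ contain a cut of each ruler listed for the node, and let $Z'$
be a component of $H-S'$ that meets $N[Z]$. By \eqref{eq:cut},
$Z'\subseteq B_x(U,1)$. If the extent is empty, no such $Z'$ exists.
Otherwise, \eqref{eq:cut} for $(y,V(H))$ shows that $Z'$ is light. So $Z'$
meets $B^\circ(z,4)$ for some centre $z$, say with number $j$. By
\eqref{eq:cut} for $(y,U_j)$, and since walks of $y$-length less than $1$ are
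light, $Z'\subseteq B^\circ(z,5)$. Thus $N[Z']\subseteq U'$ for the child given
by $z$, and $(S',Z')$ has rank at most $h$ by induction. The claim for the root
proves the lemma.
\end{proof}

\section{Listing the Cuts of a Ruler}
\label{sec:cuts}

We prove two listing results. In the first, the ruler is known and we list
values on its cuts. In the second, we know neither the ruler nor its
hypergraph, and we list vertex sets. Both use the following notation.

Fix a ruler $(x,U)$ of a hypergraph with $m$ edges, and an integer
$L\geq\lceil\log m\rceil$. Give each edge a \emph{position} and each vertex an
interval:
\begin{align*}
  p(e)&=\min\{1,\ \min_{v\in e}\dist_x(U,v)\},\\
  I_v&=\bigl[\min\{1,\dist_x(U,v)-x(v)\},\ \min\{1,\dist_x(U,v)\}\bigr].
\end{align*}
Then $I_v$ has length at most $\min\{1,x(v)\}$. It contains $p(e)$ for all
$e\ni v$, and it contains $\theta$ whenever $v\in S_\theta$.

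The \emph{cells} of level $j\in\{0,\dots,L\}$ are the intervals
$[i2^{-j},(i+1)2^{-j})$ in $[0,1]$, where the last one also contains $1$. They
form a binary tree under inclusion. For a cell $Q$ of length $|Q|$, let
$x_Q(e)=x_e/|Q|$ if $p(e)\in Q$, and $x_Q(e)=0$ otherwise. We write
$x_Q(v)=\sum_{e\ni v}x_Q(e)$ and $\|x_Q\|=\sum_ex_Q(e)$.

Let $x(v)>0$, and let $j(v)\leq L$ be the largest $j$ with
$2^{-j}\geq\min\{1,x(v)\}$. Then $x(v)>2^{-j(v)}/2$. The interval $I_v$ meets
at most two cells of level $j(v)$, and these are neighbours. So one of them
satisfies $x_Q(v)\geq1/4$. Fix such a cell as the \emph{home} of $v$, and let
$V_Q$ be the set of vertices with home $Q$.

Let $\cT_\theta$ consist, on every level, of the cell containing $\theta$ and
the cells at most two places away from it. With each cell, $\cT_\theta$
contains its parent and the neighbours of its parent. Both $\cT_\theta$ and
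$S_\theta$ depend only on the level-$L$ cell containing $\theta$. For uniform
$\theta$,
\begin{equation}
\label{eq:cells}
  S_\theta\subseteq\bigcup_{Q\in\cT_\theta}V_Q
  \qquad\text{and}\qquad
  \Pr[Q\in\cT_\theta]\leq5|Q|.
\end{equation}

We describe our lists by randomized procedures with polynomially many steps and
polynomially many outcomes per step. An outcome of probability $f$ has
\emph{cost} $\ln(1/f)$. At most $\exp(\gamma)$ partial runs of a given length
have total cost at most $\gamma$. A pruned search therefore finds all runs of
cost at most $\gamma$ deterministically, with $\exp(\gamma)$ times polynomially
many steps.

\begin{lemma}
\label{lem:values}
Given a CSP instance and a ruler of its hypergraph, one can compute in
polynomial time a list of partial assignments with the following property. For
every solution $g$, the list contains the restriction of $g$ to a superset of
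some cut.
\end{lemma}

\begin{proof}
Let $L=\lceil\log m\rceil$, and let $t\geq2$ bound the sizes of the sets $R_e$.
For given $\theta$, process the cells $Q\in\cT_\theta$ level by level, and the
vertices $v\in V_Q$ in a fixed order. To assign $v$, choose an edge $e\ni v$
with probability $x_Q(e)/x_Q(v)$. Then choose uniformly a tuple of $R_e$ that
agrees with the values assigned so far in $Q$ and its ancestors, and abort if
there is none. The outcome of the step is the value of this tuple at $v$.

Consider the run that follows $g$. Let $f_{e,v}$ be the fraction of the
eligible tuples of $R_e$ that have value $g(v)$ at $v$. By concavity of the
logarithm and $x_Q(v)\geq1/4$, assigning $v$ costs at most
$4\sum_{e\ni v}x_Q(e)\ln(1/f_{e,v})$. The total cost $\cost(Q)$ incurred in $Q$
does not depend on $\theta$.

For fixed $e$, the cells containing $p(e)$ form a chain. Along this chain the
fractions $f_{e,v}$ telescope, so their product is at least $1/t$. Hence
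\[
  \sum_Q|Q|\cost(Q)\leq4\sum_ex_e\ln t\leq4K\ln t .
\]
By \eqref{eq:cells}, for some $\theta$ the run costs at most $20K\ln t$, and it
assigns all of $S_\theta$. We list all runs of at most this cost, for each of
the $2^L\leq2m$ choices of $\cT_\theta$.
\end{proof}

In the next lemma, $H$ stands for the query and $G$ for its unknown core. The
listed set may be larger than the cut, but it must stay inside the core.

\begin{lemma}
\label{lem:containers}
Let $\nu\geq2$ and $1\leq d\leq\nu$. Given $\nu$, $d$ and a hypergraph $H$ with
at most $\nu$ vertices and at most $\nu$ edges, one can compute in time
$\nu^{O(\log(2+d/\log\nu))}$ a family $\cS$ with the following property. For
every $(c,d)$-hypergraph $G$ with $E(G)\subseteq E(H)$ and every ruler of $G$,
there are $\theta$ and $S\in\cS$ with $S_\theta\subseteq S\subseteq V(G)$.
\end{lemma}

\begin{proof}
We use the parameters
\[
  L=\lceil\log\nu\rceil,\quad
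  \lambda=\frac{L}{L+d},\quad
  \Lambda=\ln\frac2\lambda,\quad
  M=20K,\quad
  \beta=16^{-c},\quad
  \delta=\frac{\beta}{8M^c}.
\]
A tuple $\tau\in E(H)^c$ \emph{contains} $v$ if all its entries do. For weights
$w$ on such tuples, $w(v)$ is the total weight of the tuples containing $v$.

\smallskip\noindent\textbf{The procedure.}
For given $\theta$, process the cells of $\cT_\theta$ level by level. Each cell
maintains a set $A$ of \emph{accepted} vertices and a probability distribution
$w$ on $E(H)^c$. The root starts with $A=\emptyset$ and the uniform
distribution. Any other cell starts with the final $w$ of its parent, and with
the union of the final sets $A$ of its parent and the parent's neighbours. Then
it performs two phases.
\begin{enumerate}
\item While a fair coin shows heads, and at most $\nu$ times, accept all
vertices of a uniformly random edge of $H$. Then toss a fair coin to decide
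whether to skip the second phase.
\item \emph{Scan} the vertices in a fixed order, omitting those with $v\in A$
or $w(v)=0$. Let $\omega$ be the power of two with $w(v)\leq\omega<2w(v)$, and
raise a \emph{flag} with probability $\lambda\omega^2/2$. Act as follows:
\[
\begin{array}{c|l|l}
 &\text{flag}&\text{no flag}\\\hline
 \omega\leq\delta&\text{accept }v,\ \ b=2\delta/\omega&b=1-\lambda\omega/2\\
 \omega>\delta&b=0&\text{accept }v,\ \ b=1-\lambda\omega/2
\end{array}
\]
Multiply the weight of every tuple containing $v$ by $b$ and renormalize,
aborting if no weight is left.
\end{enumerate}
The output is the set of all accepted vertices. We will exhibit, for any $G$
and any ruler, a run of cost $O(L\Lambda)$ with a suitable output. The family
$\cS$ consists of the outputs of all runs up to this cost, for all $2^L$
choices of $\cT_\theta$.

All numbers in these runs have polynomial length. Before normalization, the
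factors $2\delta/\omega$ have product at most $\exp(O(L\Lambda))$, and all
other nonzero factors lie in $[1/2,1]$. So $\log(1/\omega)$ is always
polynomially bounded, and so is the length of every factor. Since
$\exp(O(L\Lambda))=\nu^{O(\log(2+d/\log\nu))}$, the time bound follows.

\smallskip\noindent\textbf{Regular thresholds.}
Fix $G$ and a ruler $(x,U)$ of $G$. Call a cell \emph{dense} if $\|x_Q\|>M$,
and call $\theta$ \emph{regular} if $\cT_\theta$ has no dense cell. The maximal
dense cells have total length at most $K/M$. As $\cT_\theta$ is closed under
parents, \eqref{eq:cells} shows that $\theta$ is regular with probability at
least $3/4$. Let $\cT$ be the union of the $\cT_\theta$ over all regular
$\theta$.

\smallskip\noindent\textbf{Weights on tuples.}
An edge $e$ of $G$ with $p(e)\in Q$ is \emph{large} in $Q$ if
$x_Q(e)\geq1/(16c)$, and \emph{small} in $Q$ otherwise. An edge that is small
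in a cell is small in all its ancestors. Let $P(e)$ be the shortest cell of
$\cT$ in which $e$ is small, if there is one. For distinct edges
$e_1,\dots,e_c$ of $G$ that are all small in $P=P(e_1)$, put
\[
  \xi_{(e_1,\dots,e_c)}=x_{e_1}\prod_{i=2}^c x_P(e_i),
\]
and give this tuple the position $p(e_1)$. All other tuples get weight $0$.
Define $\xi_Q$ from $\xi$ as $x_Q$ was defined from $x$. The tuples starting
with $e$ have total weight at most $M^{c-1}x_e$, and a tuple of positive weight
contains at most $d$ vertices. So, for $Q\in\cT$,
\begin{equation}
\label{eq:upper}
  \|\xi_Q\|\leq M^c,\qquad
  \xi_Q(v)\leq M^{c-1}x_Q(v),\qquad
  \sum_v\xi(v)\leq dM^c .
\end{equation}
We also claim that, for $Q\in\cT$,
\begin{equation}
\label{eq:lower}
  \text{$\xi_Q(v)\geq\beta$ if $v\in V_Q$ lies in no edge that is large in $Q$.}
\end{equation}
Consider the edges $e\ni v$ with $p(e)\in Q$. They have $x$-weight at least
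$|Q|/4$, and $P(e)\subseteq Q$ for each. Call a cell $P\subseteq Q$ \emph{poor}
if the edges that contain $v$ and are small in $P$ have $x$-weight less than
$|P|/8$. If $P(e)$ is poor, then $e$ is small in a maximal poor cell. These
cells are disjoint, so such edges have $x$-weight at most $|Q|/8$.

The remaining edges thus have $x_Q$-weight at least $1/8$. For each of them as
$e_1$, the successive choices of distinct $e_2,\dots,e_c\ni v$ each have
$x_{P(e_1)}$-weight at least $1/8-c/(16c)=1/16$. This proves \eqref{eq:lower}.

\smallskip\noindent\textbf{The intended run.}
In a cell $Q\in\cT$ we prescribe the following outcomes, which do not depend on
$\theta$. The first phase accepts the edges that are large in $Q$ but not in
its parent; at the root it accepts all large edges. Afterwards $A$ contains
every edge that is large in $Q$. The scan takes place iff
$\|\xi_Q\|\geq\beta$. The flag is raised iff
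\[
  \omega\leq\delta\text{ and }v\in V_Q,
  \qquad\text{or}\qquad
  \omega>\delta\text{ and }v\notin V(G).
\]
Only vertices of $G$ are accepted, and no tuple with $\xi_\tau>0$ ever gets
weight $0$. If $v\in V_Q$ is not accepted before the scan, then
\eqref{eq:lower} shows that the scan takes place and that $w(v)>0$. So $v$ is
accepted in either row of the table. By \eqref{eq:cells}, for regular $\theta$
the output $S$ satisfies $S_\theta\subseteq S\subseteq V(G)$.

\smallskip\noindent\textbf{The cost of one scanning step.}
Consider the potential $\sum_\tau\xi_Q(\tau)\ln(1/w(\tau))$, summed over the
tuples with $\xi_Q(\tau)>0$. Scanning $v$ decreases it by
\[
  \Delta=\xi_Q(v)\ln b-\|\xi_Q\|\ln\bigl(1+(b-1)w(v)\bigr),
\]
where $0\ln0=0$ and $\beta\leq\|\xi_Q\|\leq M^c$. There are three cases.
\begin{itemize}
\item No flag is raised. The cost is at most $\lambda\omega^2$. Using
$\ln b\geq-\lambda\omega$, $w(v)>\omega/2$ and the inequality of arithmetic and
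geometric means,
\[
  \Delta\geq-\lambda\omega\,\xi_Q(v)+\frac{\beta\lambda\omega^2}4
  \geq\frac{\beta\lambda\omega^2}8-\frac{2\lambda}\beta\,\xi_Q(v)^2 .
\]
\item The flag is raised and $\omega\leq\delta$. The cost is
$\Lambda+2\ln(b/(2\delta))$. Here $b\geq2$, and $\xi_Q(v)\geq\beta$ by
\eqref{eq:lower}. So $\Delta\geq\beta\ln b-2\delta M^c\geq(\beta/2)\ln b$.
\item The flag is raised and $\omega>\delta$. The cost is at most
$\Lambda+2\ln(1/\delta)$. Here $\xi_Q(v)=0$, so $\Delta\geq\beta\delta/2$.
\end{itemize}
As $\Lambda\geq\ln2$, there is a constant $\gamma$ such that in every case the
cost is at most
\begin{equation}
\label{eq:step}
  \gamma\Lambda\Bigl(\Delta+\frac{2\lambda}\beta\,\xi_Q(v)^2\Bigr).
\end{equation}

\smallskip\noindent\textbf{The total cost.}
We bound $\sum_{Q\in\cT}|Q|\cost(Q)$. Each edge $e$ is chosen in the first
phase of at most one cell, which has length at most $16cx_e$. Also
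$\sum_Q|Q|\leq L+1$. So the first phases contribute $O(L)$.

For a fixed tuple $\tau$, the cells of $\cT$ containing its position form a
chain, along which $w$ is handed down. The weight $w(\tau)$ starts at
$\nu^{-c}$ or more and never exceeds $1$. So the terms $|Q|\Delta$ telescope to
at most $\|\xi\|\,c\ln\nu=O(L)$.

It remains to sum $|Q|\xi_Q(v)^2$ over the scanned vertices. Let $Q\in\cT$ have
level greater than $j(v)$, and let $\xi_Q(v)>0$. Then $Q$ meets $I_v$, so its
ancestor of level $j(v)$ is the home of $v$ or a neighbour of it. Hence $Q$
inherits $v$ as accepted and does not scan it. On a level $j\leq j(v)$,
\eqref{eq:upper} gives $\xi_Q(v)\leq M^{c-1}2^jx(v)$, and the terms
$|Q|\xi_Q(v)$ sum to at most $\xi(v)$. Moreover,
$\sum_{j\leq j(v)}2^jx(v)\leq K$. Therefore
\[
  \sum_{Q\in\cT}|Q|\sum_{v\text{ scanned in }Q}\xi_Q(v)^2
  \leq KM^{c-1}\sum_v\xi(v)=O(d).
\]
Since $\lambda d\leq L$, \eqref{eq:step} yields
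$\sum_{Q\in\cT}|Q|\cost(Q)=O(L\Lambda)$. By \eqref{eq:cells}, and since at
least $3/4$ of all thresholds are regular, some regular $\theta$ has an
intended run of cost $O(L\Lambda)$.
\end{proof}

\section{Computing Cores of Bounded Width}
\label{sec:cores}

The pieces of an exhaustive family may overlap, so arbitrary partial solutions
for them need not fit together. We avoid this by making the object we look for
unique. We do so first for solutions of a CSP instance, which gives a
subroutine, and then for the core.

\begin{lemma}
\label{lem:csp}
There is a polynomial-time algorithm with the following behaviour. Its input is
a CSP instance on a hypergraph $H$, with a non-negative integer cost for each
pair of a variable and a value. It either declines, or returns a solution of
minimum total cost, or correctly reports that there is no solution. Whether it
declines depends only on $H$, and it does not decline if $\adw(H)\leq k$.
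\end{lemma}

\begin{proof}
Decline if Lemma~\ref{lem:rulers} reports $\adw(H)>k$. Number the pairs of a
variable and a value from $1$ to $s$, and replace the cost $\kappa$ of pair $i$
by $2^s\kappa+2^{i-1}$. This refines the order by cost, and distinct partial
assignments now have distinct costs. Apply Lemma~\ref{lem:values} to every
listed ruler, and let $\mathcal{A}$ consist of all consistent unions of at most
$K$ of the resulting assignments.

For $\alpha\in\mathcal{A}$ and a component $Z$ of $H-\operatorname{dom}\alpha$,
call an assignment to $Z$ \emph{feasible} if, together with $\alpha$, it
satisfies all constraints whose edge meets $Z$. The table entry $T(\alpha,Z)$
stores the cheapest feasible assignment found so far. We perform $|V(H)|+1$
rounds. In each, for every $\alpha'\in\mathcal{A}$, we form the union of
$\alpha'$ and all its entries $T(\alpha',Z')$. We try its restriction to $Z$
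for every entry $T(\alpha,Z)$ for which it is defined on all of $Z$. Finally we
return the union of the entries $T(\emptyset,Z)$ if all of them exist, and
otherwise report that there is no solution.

Any returned assignment is a solution. Conversely, let $g$ be the cheapest
solution. The sets $S$ with $g|_S\in\mathcal{A}$ form an exhaustive family, by
Lemmas~\ref{lem:rulers} and~\ref{lem:values}. For a piece $(S,Z)$, the cheapest
feasible assignment for $g|_S$ is $g|_Z$, as otherwise we could improve $g$ on
$Z$. If the piece has rank at most $i$, then $T(g|_S,Z)=g|_Z$ from round $i$
on. Indeed, let $S'$ witness the rank. By induction, the union formed from
$g|_{S'}$ in round $i$ agrees with $g$ on $Z$. So the algorithm returns $g$.
\end{proof}

Now fix a query $q$ with $\sem{\subw}(q)\leq k$. Write $X=\{v_1,\dots,v_n\}$,
set $\wt(v_i)=2^n+2^{i-1}$, and extend $\wt$ additively to sets. Distinct sets
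have distinct weights, and a set with more elements is heavier. Let
$C\subseteq X$ be the lightest set such that some endomorphism of $q$ maps $X$
into $C\cup F$. By minimality this endomorphism permutes $C$, so some power $r$
of it fixes $C$ pointwise.

Let $q_C$ consist of the atoms of $q$ with all terms in $C\cup F$. It is
equivalent to $q$. By minimality, each of its endomorphisms permutes $C$, and
hence permutes its atoms. So $q_C$ is a core of $q$, and $\subw(q_C)\leq k$ by
Proposition~\ref{prop:glp}. Let $G$ be the hypergraph on $C$ whose edges are
the nonempty sets $\mathit{var}(a)\cap C$ for the atoms $a$ of $q_C$. For every
atom $a$ of $q$,
\begin{equation}
\label{eq:retract}
  \mathit{var}(a)\cap C\subseteq\mathit{var}(r(a)).
\end{equation}
In particular, two variables of $C$ are adjacent in $q$ iff they are adjacent
in $G$.

\begin{definition}
Let $S,Z\subseteq X$ be disjoint. An \emph{$S$-map} on $Z$ is a map $h$ from
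$Z$ to $X\cup F$ with the following property. For every atom
$R(u_1,\dots,u_s)$ of $q$ there is an atom $R(u'_1,\dots,u'_s)$ of $q$ with
$u'_i=h(u_i)$ if $u_i\in Z$, and $u'_i=u_i$ if $u_i\in S\cup F$. The set $Z$ is
\emph{$S$-stable} if every $S$-map $h$ on $Z$ is injective and satisfies
$h(Z)\subseteq X\setminus S$ and $\wt(h(Z))\geq\wt(Z)$.
\end{definition}

If $S\subseteq C$, then $r|_Z$ is an $S$-map, and so is $r\circ h$ for every
$S$-map $h$.

The $S$-maps on $Z$ are the solutions of a CSP instance of polynomial size,
whose edges are the nonempty sets $\mathit{var}(a)\cap Z$. Stability can be
tested by polynomially many calls to Lemma~\ref{lem:csp}. We first ask, for
each choice of one or two variables and a value, whether some $S$-map sends a
variable into $S\cup F$ or identifies two variables. If not, we minimize
$\wt(h(Z))$.

The test does not decline when $Z\subseteq C$. Indeed, a fractional independent
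set of the instance extends by zero to one of $q_C$. By \eqref{eq:retract},
every tree decomposition of $q_C$ restricts to one of the instance. So the
instance has adaptive width at most $k$.

\begin{lemma}
\label{lem:stable}
Let $S\subseteq C$.
\begin{enumerate}
\item Every component $Z$ of $G-S$ is $S$-stable. Moreover, the image of any
$S$-map on $Z$ is disjoint from $C\setminus Z$.
\item If a nonempty set $Z\subseteq X\setminus S$ is connected in $q$ and
$S$-stable, then $r(Z)$ lies in a component $Z^*$ of $G-S$. Either $Z=Z^*$ or
$\wt(Z)<\wt(Z^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, let $h$ be an $S$-map on $Z$. An atom of $q_C$ that meets
$Z$ has all its terms in $Z\cup S\cup F$. So extending $h$ by the identity
gives a homomorphism from $q_C$ to $q$. Its composition with $r$ maps $X$ into
$(C\setminus Z)\cup h(Z)\cup F$. By the choice of $C$, the set
$(h(Z)\cap X)\setminus(C\setminus Z)$ has weight at least $\wt(Z)$, and hence
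has at least $|Z|$ elements. So $h$ is injective, this set is all of $h(Z)$,
and the claim follows.

For the second claim, stability applied to $r$ gives
$r(Z)\subseteq C\setminus S$. The set $r(Z)$ is connected, so it lies in a
component $Z^*$. Then $\wt(Z)\leq\wt(r(Z))\leq\wt(Z^*)$, and equal weights
imply equal sets.
\end{proof}

\begin{lemma}
\label{lem:assemble}
Let $\cS$ be a family of subsets of $X$ whose members contained in $C$ form an
exhaustive family for $G$. Given $q$ and $\cS$, one can compute $C$ in time
polynomial in $|q|+|\cS|$.
\end{lemma}

\begin{proof}
For $S\in\cS$ and $z\in X\setminus S$, the table entry $T(S,z)$ stores the
heaviest set found so far that contains $z$, is connected in $q$, and has
passed the test for $S$-stability. An entry for $S$ is \emph{dominated} if some
$S$-map sends it into a heavier entry for $S$. Lemma~\ref{lem:csp} decides
this, since it did not decline on that entry before. Let $Y(S)$ be the union of
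$S$ and its undominated entries.

We perform $n+1$ rounds. In each, we compute all sets $Y(S')$. For all
$S,S'\in\cS$, we then test every connected component of $Y(S')\setminus S$ for
$S$-stability and update the table. At the end we return $Y(\emptyset)$.

Let $S'\subseteq C$ be in $\cS$ and let $W\subseteq C$. Suppose that all
components of $G-S'$ meeting $W$ are entries for $S'$. We claim that
\begin{equation}
\label{eq:clean}
  W\subseteq Y(S'),\qquad\text{and every $u\in Y(S')$ with $r(u)\in W$ lies in
  $C$.}
\end{equation}
For the first part, suppose that an $S'$-map $h$ sends a component $Z$ of
$G-S'$ into a heavier entry $Z'$. Then $r\circ h$ sends $Z$ into the component
$Z'^*$, which is heavier than $Z$ and thus different from it. This contradicts
Lemma~\ref{lem:stable}(1), so $Z$ is undominated. For the second part, let $u$
lie in an undominated entry $Z'$. If $r(u)\in W$, then $Z'^*$ meets $W$ and is
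an entry. As $r$ sends $Z'$ into $Z'^*$, Lemma~\ref{lem:stable}(2) gives
$Z'=Z'^*\subseteq C$. This proves \eqref{eq:clean}.

We now show that if $(S,Z)$ is a piece of $G$ of rank at most $i$, then
$T(S,z)=Z$ for all $z\in Z$ from round $i$ on. Let $S'$ witness the rank. By
induction, \eqref{eq:clean} applies in round $i$ to $W=N[Z]$, taken in $G$. So
$Z\subseteq Y(S')\setminus S$. If $u\in Y(S')\setminus S$ is adjacent in $q$ to
a variable of $Z$, then $r(u)\in C$ is equal or adjacent to that variable.
Hence $r(u)\in W$, so $u\in C$, and therefore $u\in Z$.

Thus $Z$ is a component of $Y(S')\setminus S$. It passes the test by
Lemma~\ref{lem:stable}(1). By Lemma~\ref{lem:stable}(2), it is heavier than
every other connected $S$-stable set containing $z$, so it is stored and never
replaced.

At the end, all components of $G$ are entries for $\emptyset$. Every
$u\in Y(\emptyset)$ has $r(u)\in C$ by Lemma~\ref{lem:stable}(2). So
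\eqref{eq:clean} with $W=C$ gives $Y(\emptyset)=C$.
\end{proof}

\begin{theorem}
\label{thm:main}
Fix integers $k,c\geq1$. There is a deterministic algorithm that, given $d$ and
a $(c,d)$-limited conjunctive query $q$ with $\sem{\subw}(q)\leq k$, computes
$\Core(q)$ in time
\[
  |q|^{O(\log(2+d/\log|q|))}.
\]
After that, for any database $\mathbf{D}$, one can decide whether $q$ has an
answer in time $(|q|+|\mathbf{D}|)^{O(1)}$, and enumerate all answers with this
delay.
\end{theorem}

\begin{proof}
We may assume $d\leq|q|$. We first partition $X$ into \emph{blocks}. If
condition~(b) of Definition~\ref{def:limited} fails, the blocks are singletons.
If it holds, call $u,v\in X$ \emph{twins} if they occur at positions $i,j$ of
an atom $a$, and every atom with the same relation name agrees with $a$ at $i$
iff it agrees with $a$ at $j$. The blocks are then the classes of the
equivalence relation generated by twins.

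The map $r$ fixes a variable iff it fixes its twin, so $C$ is a union of
blocks. By \eqref{eq:retract}, the blocks inside $C$ are connected in $G$. For
each atom of $q$ that meets $X$, take the set of blocks it meets as an edge of
a hypergraph $\bar H$. Let $\bar G$ consist of the edges that come from atoms
of $q_C$.

The hypergraph $\bar G$ is a $(c,d)$-hypergraph. For singleton blocks this
follows from condition~(a). Under condition~(b), let the relation name of an
atom $a$ occur in $s$ atoms. The block of a variable of $a$ is determined by
which of the other $s-1$ atoms agree with $a$ at its position. So every edge
has at most $2^{s-1}\leq d$ vertices.

Also $\adw(\bar G)\leq k$. Let $\mu$ be a fractional independent set of
$\bar G$. For a set $Y$ of variables of $q_C$, let $b(Y)$ be the sum of $\mu$
over the blocks that meet $Y$. This function is monotone and submodular, and is
at most $1$ on every edge. So $q_C$ has a tree decomposition with $b\leq k$ on
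all bags. Replace each bag by the set of blocks it meets. As blocks are
connected, this is a tree decomposition of $\bar G$, and $\mu\leq k$ on all its
bags.

Compute the family $\bar\cS$ of Lemma~\ref{lem:containers} for $\bar H$ and
$\nu=|q|$. By Lemma~\ref{lem:rulers}, applied to $\bar G$ in the analysis only,
the members of $\bar\cS^{\cup}$ inside $V(\bar G)$ are exhaustive for $\bar G$.
Replace each member of $\bar\cS^{\cup}$ by the union of its blocks. Since
blocks are connected, the pieces of $G$ correspond to those of $\bar G$, and
ranks do not increase. Lemma~\ref{lem:assemble} now yields $C$, and with it the
core $q_C$. The time is polynomial in $|q|$ and in the time taken by
Lemma~\ref{lem:containers}.

Finally, $q_C$ and $\mathbf{D}$ define a CSP instance of adaptive width at most
$k$, which Lemma~\ref{lem:csp} solves. Atoms without variables are checked
directly. Fixing the values of some head variables only deletes tuples. We can
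therefore branch on the head variables one at a time and enter only branches
that contain an answer. This gives polynomial delay.
\end{proof}

By Proposition~\ref{prop:glp}, the computed query attains all four semantic
widths at once. Under the promise $\sem{\subw}(q)\leq k$, the time to compute
it is
\begin{itemize}
\item $|q|^{O(\log|q|)}$ without further assumptions,
\item $|q|^{O(\log\log|q|)}$ if $d$ is polylogarithmic in $|q|$, and
\item at most $2^{O(d)}|q|^{O(1)}$, which is polynomial if $d=O(\log|q|)$.
\end{itemize}
Taking $c=1$ and $d$ the largest arity, the last bound also gives
polynomial-time evaluation for any arity when relations are given as truth
tables over domains with at least two elements.

To see that the polynomial case goes beyond fractional hypertree width,
consider Marx's hypergraphs of bounded adaptive width and unbounded fractional
hypertree width~\cite{Marx11}. Their edges are the root-to-leaf paths of a
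complete binary tree, together with pairs of nearby nodes on the same level.
Turn such a hypergraph with $s$ vertices into a Boolean query with a separate
relation name for each edge. Take $s$ disjoint copies of this query, and add
each binary atom also between all pairs of copies.

The result has logarithmic arity, and its core is the original query. Its own
adaptive width is at least $s/2$, since the copies of two adjacent nodes on one
level induce $K_{s,s}$. So these queries have unbounded submodular width and
unbounded semantic fractional hypertree width, and Theorem~\ref{thm:main}
evaluates them in polynomial time.

\section{Conclusion \& Future Work}
\label{sec:conclusion}

The theorem of~\cite{GLP18} identifies the core as the equivalent query of
least width. We have shown that, when its submodular width is bounded, the core
can be found in quasi-polynomial time, and in polynomial time for
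$(c,O(\log|q|))$-limited queries. For the latter, this leads to a complete
classification.

\begin{corollary}
\label{cor:dichotomy}
Let $\mathcal{Q}$ be a recursively enumerable class of Boolean CQs without
constants. Suppose that, for a fixed $c$, every $q\in\mathcal{Q}$ is
$(c,O(\log|q|))$-limited. If $\mathrm{FPT}\neq\mathrm{W}[1]$, the following are
equivalent:
\begin{enumerate}
\item Queries in $\mathcal{Q}$ can be evaluated in polynomial time.
\item Evaluation is fixed-parameter tractable with parameter $|q|$.
\item $\mathcal{Q}$ has bounded semantic submodular width.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} shows that (3) implies (1), which clearly implies (2).
Let $\mathcal{H}$ be the class of hypergraphs of the cores of $\mathcal{Q}$.
Chen et al.\ give an fpt-reduction from CSP on $\mathcal{H}$, parameterized by
the size of the scopes, to the evaluation problem for
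$\mathcal{Q}$~\cite[proof of Theorem~1]{CGLP20}. Lanzinger shows that this CSP
is $\mathrm{W}[1]$-hard for every recursively enumerable $\mathcal{H}$ of
unbounded submodular width~\cite[Theorem~1.4]{Lan26}. With
Proposition~\ref{prop:glp}, (2) implies (3).
\end{proof}

A hypergraph of incidence degeneracy $s\geq1$ is an $(s+1,s)$-hypergraph. The
corollary therefore extends the equivalence of (1) and (2) known for bounded
arity~\cite{Grohe07} and for bounded incidence degeneracy~\cite{Lan26}. Unlike
in those cases, the tractable classes need not have cores of bounded fractional
hypertree width.

The main remaining question is whether the corollary holds for all recursively
enumerable classes. We have not settled it, and we know no lower bound that
rules out polynomial time. In our proof, the only step that may take
superpolynomial time is Lemma~\ref{lem:containers}. A polynomial version of it
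for hypergraphs of bounded VC dimension would be a natural next step.

\end{document}
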